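\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Sharp Conditioning Thresholds for Random Feature Matrices\\ with General Activations}
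\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extreme singular values of a random feature matrix determine the stability of the associated regression problem. Chen, Schaeffer, and Ward proved that $N$ complex exponential features of Gaussian data are nearly orthonormal once the dimension and the product of the sampling variances are large multiples of $\log N$, and they expected similar behavior from other activations. We determine which activations have this property. For an activation of polynomial growth, it holds if and only if the Fourier transform vanishes near the origin. Without such a gap the condition number is at least $N^{1/2-o(1)}$, for any number of samples and any arrangement of the weights at this scale. With a gap, we find the exact trade-off between dimension and variance, both for Gaussian weights and for optimal weights. More generally, we compute for every non-polynomial activation the best achievable exponents of both extreme singular values. The largest depends on the activation only through its lowest frequency, and the smallest only through its highest frequency. Uniform weights on a sphere attain both exponents.
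\end{abstract}

\section{Introduction}

A random feature model \cite{RR} approximates a function on $\R^d$ by a linear combination of $N$ ridge functions $\phi(\langle\bx,\bomega_k\rangle)$. The activation $\phi$ and the weights $\bomega_k$ are chosen in advance, and only the coefficients are trained. Fitting the model to $m$ samples is therefore a linear problem with the matrix
\[
\A\in\mathbb{C}^{m\times N},\qquad \A_{j,k}=\phi(\langle\bx_j,\bomega_k\rangle).
\]
The singular values of $\A$ control the sensitivity of the fit to noise and the speed of iterative solvers. Since the user selects both $\phi$ and the weights, it is natural to ask which selections make $\A$ well-conditioned.

Chen, Schaeffer, and Ward \cite{CSW}, building on \cite{CS}, gave a sufficient condition for $\phi(z)=e^{iz}$. Let the data be drawn from $\mathcal N(\boldsymbol 0,\frac{\gamma^2}{d}\bI_d)$ and let the weights have independent centered subgaussian components of variance $\sigma^2$. Their Theorem 2.1 states that $\|m^{-1}\A^*\A-\bI_N\|_2\le2\eta$ with probability at least $1-3\delta$, provided that
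\begin{equation}\label{eq:CSW}
d\ge C\log\frac N\delta,\qquad \gamma^2\sigma^2\ge4\log\frac{2N}\eta,\qquad m\ge C\eta^{-2}N\log\frac{2N}{\delta}.
\end{equation}
Thus a number of features that is exponential in the dimension can be nearly orthonormal. They expected that other activations would behave similarly \cite[Section 1.1]{CSW}. In this work, we find how far their theorem can be extended in the activation, in the choice of weights, and in the constants of the first two conditions.

The role of the activation has been studied mostly at other scales. When $m$, $N$, and $d$ are comparable, the limiting spectra of random feature and kernel matrices depend on a few Gaussian moments of the nonlinearity \cite{ChS,PW,FM}. When $N$ is polynomial in $d$, the kernel matrix splits into a low-rank part, coming from spherical harmonics of bounded degree, and a near multiple of the identity \cite{GMMM,MMM}. In fixed dimension, ill-conditioning has been quantified for ReLU and its powers \cite{ZZZZ,LMX} and for Fourier and $\tanh$ features \cite{MY}. Closer to our scale, \cite{PSG} shows that the gradient Gram matrix of a $\tanh$ network on $n$ unit vectors has a superpolynomially small eigenvalue in dimension $O(\log^{3/4}n)$, whereas activations with a kink admit polynomial lower bounds on separated data. Near-orthogonality of oscillating ridge functions also underlies the hardness results of \cite{SVWX,Sh}.

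\subsection{Our Contributions}

We prove that, at the scale \eqref{eq:CSW}, conditioning is decided by the support of $\widehat\phi$. The phenomenon of \cite{CSW} occurs exactly when this support omits the origin. It occurs for the square wave, with the same threshold as for $e^{iz}$. It fails for ReLU, $\tanh$, and every compactly supported wavelet, and then the top eigenvalue of the normalized Gram matrix is $N^{1-o(1)}$, which is the largest exponent possible.

This criterion comes from two lower bounds that hold for arbitrary weights of a given mean squared length. One limits the largest singular value in terms of the lowest frequency of $\phi$. The other limits the smallest singular value in terms of the highest frequency. We prove that uniform weights on a sphere attain both bounds, and we locate the threshold for Gaussian weights.

No smoothness of $\phi$ and no positivity of $\widehat\phi$ is assumed. The main difficulty is that $\widehat\phi$ may be a rough, oscillating distribution, so the contributions of different frequencies can cancel. We show that such cancellation never changes the exponents.

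\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $i=\sqrt{-1}$, and $x_+=\max(x,0)$. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, $\lambda_j$ is the $j$-th largest eigenvalue, and $\preceq$ is the semidefinite order. The variable $Z$ is standard normal. Constants $c,C>0$ may depend on $\phi$ and on other fixed parameters. For random $X$, the statement $X=N^{E+o(1)}$ means that $\log X/\log N\to E$ in probability, and one-sided bounds are read in the same way.

\section{Summary of Main Results}\label{sec:main}

An \emph{activation} is a Borel function $\phi:\R\to\mathbb C$ that satisfies $|\phi(z)|\le C(1+|z|)^p$ for some $p\ge0$ and is not almost everywhere equal to a polynomial. (At our scale, a polynomial gives a matrix of rank $N^{o(1)}$.) Its \emph{frequencies} are the points in the support of the tempered distribution $\widehat\phi$, normalized so that $e^{i\xi z}$ has frequency $\xi$. Set
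\[
\xi_-=\inf\{|\xi|:\xi\in\supp\widehat\phi\}\in[0,\infty),\qquad
\xi_+=\sup\{|\xi|:\xi\in\supp\widehat\phi\}\in(0,\infty].
\]

The data $\{\bx_j\}_{j\in[m]}$ are always i.i.d.\ $\mathcal N(\boldsymbol 0,\frac{\gamma^2}{d}\bI_d)$ and independent of the weights. Let $\G$ be the Gram matrix of the columns of $\A$ after each nonzero column is scaled to unit length. For $\phi(z)=e^{iz}$ this is $m^{-1}\A^*\A$. Asymptotic statements refer to a fixed activation and to the regime
\begin{equation}\label{eq:regime}
N\to\infty,\qquad m\ge N,\qquad \frac d{\log N}\to\alpha,\qquad \frac{\gamma^2\sigma^2}{\log N}\to\beta,\qquad \alpha,\beta\in(0,\infty).
\end{equation}
We call the weights \emph{Gaussian} if they are i.i.d.\ $\mathcal N(\boldsymbol 0,\sigma^2\bI_d)$, and \emph{spherical} if they are i.i.d.\ uniform on the sphere of radius $\sigma\sqrt d$. Arbitrary weights are \emph{admissible} if
\[
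\frac1N\sum_{k=1}^N\|\bomega_k\|_2^2\le\sigma^2d\qquad\text{and}\qquad \frac{\gamma^2}{d}\|\bomega_k\|_2^2\ge1\quad\text{for all }k\in[N].
\]
The second condition says that each argument $\langle\bx,\bomega_k\rangle$ has variance at least one.

\subsection{Activations That Give Concentration}

\begin{theorem}[Spectral Gap Criterion]\label{thm:gap}
Let $\phi$ be an activation.
\begin{enumerate}
\item[(a)] Suppose that $\xi_-=0$. For all $\alpha,\beta$ and all admissible weights,
\[
\lmax(\G)=N^{1-o(1)}.
\]
If $0$ is an accumulation point of the frequencies and the weights are spherical, then $\lambda_j(\G)=N^{1-o(1)}$ for every sequence of indices $j=N^{o(1)}$.
\item[(b)] Suppose that $\xi_->0$. For every $\alpha$ and all sufficiently large $\beta$, Gaussian or spherical weights give $\|\G-\bI_N\|_2\to0$ in probability when $m\ge N(\log N)^{2p+2}$.
\item[(c)] Suppose that $\xi_->0$, that $\phi$ is bounded, and that $\inf_{t\ge1}\E|\phi(\sqrt tZ)|^2>0$. Let all components of the vectors $\bomega_k/\sigma$ be independent and centered, with variance one and common subgaussian parameters. There is a constant $C$, depending only on these parameters and $\phi$, such that for $\delta,\eta\in(0,1)$ the conditions
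\[
d\ge C\log\frac{2N}\delta,\qquad \gamma^2\sigma^2\ge C\log\frac{2N}\eta,\qquad m\ge C\eta^{-2}N\log\frac{2N}{\delta}
\]
imply $\|\G-\bI_N\|_2\le\eta$ with probability at least $1-2\delta$.
\end{enumerate}
\end{theorem}

Part (c) has the form \eqref{eq:CSW}, and it covers every bounded periodic activation with mean zero. Since $\lmin(\G)\le1$, part (a) gives a condition number of at least $N^{1/2-o(1)}$ for the normalized feature matrix. The second statement in (a) shows that the large singular values survive any correction of rank $N^{o(1)}$. In particular, they survive centering the columns or projecting out all polynomials of degree $o(\log N)$.

The constants in (b) can be found exactly. Let $b(s)\ge0$ solve $b(1+b)=s$, and put
\[
s_-=\xi_-^2\beta/\alpha,\qquad s_+=\xi_+^2\beta/\alpha.
\]

\begin{theorem}[Threshold for Gaussian Weights]\label{thm:gauss}
For every activation and Gaussian weights,
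\[
\lmax(\G)=N^{E_0+o(1)},\qquad E_0=\big(1-\alpha\log(1+b(s_-))\big)_+.
\]
If $m\ge N(\log N)^{2p+2}$ and
\begin{equation}\label{eq:gaussthr}
\xi_-^2\beta>\alpha e^{1/\alpha}(e^{1/\alpha}-1),
\end{equation}
then $\|\G-\bI_N\|_2\to0$ in probability. Under the reverse strict inequality we have $E_0>0$, so $\lmax(\G)$ grows polynomially for every $m\ge N$.
\end{theorem}

\subsection{Optimal Conditioning over All Weights}

To describe what other weights can achieve, define
\begin{align*}
R(s)&=\min_{0\le\rho<1}\Big\{s(1-\rho)-\tfrac12\log(1-\rho^2)\Big\},\qquad g(u)=(1+u)\log(1+u)-u\log u,\\
Q(u,s)&=s+\tfrac12-r+(u+\tfrac12)\log(u+\tfrac12+r)-u\log s-g(u),\qquad r=\sqrt{(u+\tfrac12)^2+s^2}.
\end{align*}
Let $u_*>0$ solve $g(u_*)=1/\alpha$, and set
\[
E_{\max}=\big(1-\alpha R(s_-)\big)_+,\qquad
E_{\min}=\begin{cases}\alpha Q(u_*,s_+)&\text{if }s_+<u_*(1+u_*),\\0&\text{otherwise.}\end{cases}
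\]
In the first case $E_{\min}>0$, by Lemma \ref{lem:stirling}.

\begin{theorem}[Optimal Exponents]\label{thm:opt}
Let $\phi$ be an activation.
\begin{enumerate}
\item[(a)] For all admissible weights,
\begin{equation}\label{eq:opt}
\lmax(\G)\ge N^{E_{\max}-o(1)},\qquad \lmin(\G)\le N^{-E_{\min}+o(1)}.
\end{equation}
\item[(b)] Spherical weights give $\lmax(\G)=N^{E_{\max}+o(1)}$. They also give $\lmin(\G)=N^{-E_{\min}+o(1)}$ if $m\ge N^{1+E_{\min}+\eps}$ for some fixed $\eps>0$. If $\alpha R(s_-)>1$ and $m\ge N(\log N)^{2p+2}$, then they give $\|\G-\bI_N\|_2\to0$ in probability.
\end{enumerate}
\end{theorem}

Hence the best condition number of $\G$, over all admissible weights and all sample sizes, is $N^{E_{\max}+E_{\min}+o(1)}$. Applying the theorems to $\A^T$ gives the overparameterized versions, in which $N\ge m$, the weights are Gaussian, the rows are normalized, and the data are the points being arranged.

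The idea behind the proofs is that a frequency $\xi$ of $\phi$ contributes to the Hermite expansion of $\phi(\sqrt t\,\cdot)$ near degree $\xi^2t$. Low degrees span a small space shared by all the features, and this creates a large eigenvalue. High degrees are needed to make $N$ features linearly independent, and they set the smallest eigenvalue. We show that each tail of the expansion is as heavy, on the exponential scale, as that of a pure wave at the corresponding extreme frequency.

\subsection{Comparison with Similar Results}

The results of \cite{CSW,CS} that apply in the regime \eqref{eq:regime} are sufficient conditions for $e^{iz}$. In our notation, \cite{CSW} needs $\beta\ge4$ and a large unspecified $\alpha$, while \cite[Theorem 3.1]{CS} needs $\beta\ge\alpha(e^{4/\alpha}-1)/4$ for Gaussian weights. At $\beta=4$, the exact boundary \eqref{eq:gaussthr} is $\alpha\approx1.11$. Since $R(s)\le s$, no admissible weights give concentration when $\xi_-^2\beta<1$, and \eqref{eq:gaussthr} approaches this limit as $\alpha\to\infty$.

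The closest classification of activations that we know is \cite{PSG}. It concerns the smallest eigenvalue at constant variance, where smoothness is decisive. When the variance grows like $\log N$, smoothness no longer separates $\tanh$ from ReLU: both have $E_{\min}=0$ and $E_{\max}=1$. We are not aware of an earlier necessary and sufficient condition on the activation, or of earlier exponents that are optimal over all weights.

Several tools are borrowed. The Hermite expansion of the kernel is standard \cite{DFS}. Splitting a kernel matrix by harmonic degree follows \cite{GMMM,MMM}, although here the degree is proportional to $d$. High entrywise powers are used to bound the smallest eigenvalue in \cite{PSG}. Given Theorem \ref{thm:low}(a), the proof of Theorem \ref{thm:gap}(c) is that of \cite{CSW}. Lemma \ref{lem:moment} is a windowed form of the classical principle that the growth of moments detects the end of a support, and its proof adapts the Bernstein polynomial method for the moment problem \cite{Wi}. The function $R$ is known in information theory as the cutoff rate of the Gaussian channel \cite{Ga}.

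\section{Examples and Numerical Values}

Suppose that some distributional derivative of $\phi$, possibly of order zero, is a nonzero finite measure with exponential tails. The Fourier transform of this measure is real analytic, so every real number is a frequency of $\phi$. This covers ReLU, the sign function, $\tanh$, the sigmoid, GELU, the Gaussian bump, and bounded compactly supported wavelets. Both conclusions of Theorem \ref{thm:gap}(a) hold for all of them.

The activations $e^{iz}$, $\cos z$, and $\operatorname{sign}(\sin z)$ have $\xi_-=1$, so they share one concentration threshold. Below it they can behave differently, since the square wave has $\xi_+=\infty$ and hence $E_{\min}=0$ for all $\alpha,\beta$. Periodicity is not required: the Meyer wavelet has $\xi_-=2\pi/3$. The amplitude of the lowest frequency does not matter either. For any fixed $\eps\ne0$, the activation $\cos z+\eps\cos(z/10)$ needs $100$ times the variance product that $\cos z$ needs.

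Table \ref{tab} lists values computed from the formulas of Section \ref{sec:main}. Placing the weights on a sphere lowers the threshold, most visibly in small dimension. The proof of Theorem \ref{thm:gauss} shows the reason: for Gaussian weights, the top eigenvalue is produced by the small fraction of unusually short weight vectors.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Property & Parameter & $\alpha=1$ & $\alpha=2$ & $\alpha=5$\\
\midrule
Concentration, Gaussian weights & $\xi_-^2\beta$ & 4.67 & 2.14 & 1.35\\
Concentration, optimal weights & $\xi_-^2\beta$ & 2.46 & 1.43 & 1.12\\
$\lmin(\G)=N^{-o(1)}$, optimal weights & $\xi_+^2\beta$ & 0.84 & 0.42 & 0.26\\
\bottomrule
\end{tabular}
\caption{\textbf{Sharp thresholds.} With enough samples, each property holds when the parameter is above the listed value. It fails below that value.}\label{tab}
\end{table}

\section{Theoretical Analysis}

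We first prove one-dimensional estimates, then bound the expected Gram matrix, and finally pass to finite samples. Put
\[
\tau=\gamma^2\sigma^2,\quad t_k=\frac{\gamma^2}d\|\bomega_k\|_2^2,\quad
\rho_{kl}=\frac{\langle\bomega_k,\bomega_l\rangle}{\|\bomega_k\|_2\|\bomega_l\|_2},\quad
\bS=\frac1m\A^*\A,\quad \K=\E_{\bx}\bS.
\]
Let $h_n$ be the orthonormal Hermite polynomials and let $c_n(t)=\E[\phi(\sqrt tZ)h_n(Z)]$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\K_{k,l}=\sum_{n\ge0}\overline{c_n(t_k)}\,c_n(t_l)\,\rho_{kl}^n .
\end{equation}
The diagonal entries are $V(t_k)$, where $V(t)=\E|\phi(\sqrt tZ)|^2=\sum_n|c_n(t)|^2$. Comparing Gaussian densities and using the growth bound, we get
\begin{equation}\label{eq:V}
V(1)\,t^{-1/2}\le V(t)\le Ct^p\qquad(t\ge1).
\end{equation}
Let $T=\widehat\phi/(2\pi)$, so that formally $\phi(z)=\langle T,e^{i\xi z}\rangle$. Then
\begin{equation}\label{eq:fourier}
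U(t,z):=\E\phi(z+\sqrt tZ)=\langle T,e^{iz\xi-t\xi^2/2}\rangle,\qquad
c_n(t)=\frac{(i\sqrt t)^n}{\sqrt{n!}}\langle T,\xi^ne^{-t\xi^2/2}\rangle.
\end{equation}
Set $\Omega=\{\xi\in\R:\xi_-\le|\xi|\le\xi_+\}$. By Lemma \ref{lem:local}, there is an integer $q$ such that every Schwartz function $f$ satisfies
\begin{equation}\label{eq:local}
|\langle T,f\rangle|\le C\max_{0\le j\le q}\ \sup_{\xi\in\Omega}\,(1+|\xi|)^q|f^{(j)}(\xi)|.
\end{equation}

\subsection{Hermite Coefficients and Extreme Frequencies}

Upper bounds on $c_n(t)$ follow from \eqref{eq:local}. Individual coefficients can vanish, so lower bounds must be taken over a window. The next lemma shows that a window of arbitrarily small relative length suffices.

\begin{lemma}[Moments Have No Long Gaps]\label{lem:moment}
Let $\xi_0\in\{\xi_-,\xi_+\}$ be finite. Let $Y$ be a smooth real function with $Y(\xi_0^2)=1$, such that $0\le Y\le1$ and $Y'\ne0$ on the interval $\{\xi^2:\xi\in\Omega\}$. Suppose that $y(\xi)=Y(\xi^2)$ and $w(\xi)$ are Schwartz functions and that $w(\pm\xi_0)\ne0$. Then for every $\eps\in(0,1)$ and all large integers $M$, there are $a\in\{0,1\}$ and an integer $j\in[(1-\eps)M,M]$ such that
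\[
|\langle T,\xi^aw\,y^j\rangle|\ge e^{-\eps M}.
\]
\end{lemma}

\begin{proof}
Choose $\delta\in(0,\eps)$ with $(2e/\delta)^\delta<e^\eps$. One of $\pm\xi_0$ lies in $\supp T$, so there is a smooth $f$, supported as close to $\{\pm\xi_0\}$ as we wish, with $\langle T,f\rangle\ne0$. Splitting into even and odd parts, write $f/w=f_0(\xi^2)+\xi f_1(\xi^2)$, where $f_0,f_1$ are smooth and supported close to $\xi_0^2$. When $\xi_0=0$, the smoothness of $f_0,f_1$ is Whitney's theorem on even functions \cite{Wh}.

The map $Y$ is a diffeomorphism on an open interval containing $\{\xi^2:\xi\in\Omega\}$. On that interval we can therefore write $f_a=\chi_a\circ Y$, with $\chi_a$ smooth and supported in $(1-\delta,1+\delta)$. It follows that $\langle T,\xi^aw\,\chi_a(y)\rangle\ne0$ for some $a\in\{0,1\}$.

The $M$-th Bernstein polynomial of $\chi_a$ is
\[
B_M(y)=\sum_{0\le k\le\delta M}\chi_a\Big(1-\frac kM\Big)\binom Mk y^{M-k}(1-y)^k .
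\]
Bernstein polynomials of a smooth function converge to it uniformly on $[0,1]$, together with each derivative \cite{Lo}. Since $y(\Omega)\subset[0,1]$, estimate \eqref{eq:local} shows that $\langle T,\xi^awB_M(y)\rangle$ has a nonzero limit. On the other hand, $B_M$ contains only powers $y^j$ with $(1-\delta)M\le j\le M$, and the absolute values of its coefficients sum to at most
\[
\|\chi_a\|_\infty\sum_{k\le\delta M}\binom Mk2^k\le\|\chi_a\|_\infty(2e/\delta)^{\delta M}=o(e^{\eps M}).
\]
One of these powers must satisfy the claimed bound.
\end{proof}

\begin{theorem}[The Lowest Frequency]\label{thm:low}
Let $\phi$ be an activation.
\begin{enumerate}
\item[(a)] For $t\ge1$ and $\rho\in[0,1]$, we have $\sum_n|c_n(t)|^2\rho^n\le Ct^Ce^{-\xi_-^2(1-\rho)t}$.
\item[(b)] For $\eps\in(0,1)$ and $t_0>0$, there is $c>0$ such that
\[
\int_{(1-\eps)t}^t\big(|c_0(u)|^2+|c_1(u)|^2\big)\,du\ge c\,e^{-(\xi_-^2+\eps)t}\qquad\text{for all }t\ge t_0.
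\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $t'=(1-\rho)t$. If $t'<1$, the claim follows from \eqref{eq:V}. If $t'\ge1$, then \eqref{eq:fourier} and \eqref{eq:local} give $|U(t',z)|\le Ct^q(1+|z|)^qe^{-\xi_-^2t'/2}$. By Mehler's formula the sum equals $\E|U(t',\sqrt{\rho t}\,Z)|^2$, and the claim follows.

(b) Apply Lemma \ref{lem:moment}, with $\eps/2$ in place of $\eps$, to
\[
y(\xi)=e^{-(\xi^2-\xi_-^2)/2},\qquad w(\xi)=\int_1^2y(\xi)^u\,du,\qquad M=\lfloor t\rfloor-2.
\]
For large $t$, we obtain $a$ and $j$ with $[j+1,j+2]\subset[(1-\eps)t,t]$ and, by \eqref{eq:fourier},
\[
e^{-\eps t/2}\le\Big|\int_{j+1}^{j+2}e^{\xi_-^2u/2}(i\sqrt u)^{-a}c_a(u)\,du\Big|
\le e^{\xi_-^2t/2}\Big(\int_{j+1}^{j+2}|c_a(u)|^2du\Big)^{1/2}.
\]
This proves (b) for large $t$. It also shows that $c_0$ and $c_1$, which are real analytic on $(0,\infty)$, are not both identically zero. The integral in (b) is thus a positive continuous function of $t$, which handles the remaining compact range.
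\end{proof}

Write $\Poi_\zeta(n)=e^{-\zeta}\zeta^n/n!$. The pure wave $e^{i\xi z}$ has $|c_n(t)|^2=\Poi_{\xi^2t}(n)$.

\begin{theorem}[The Highest Frequency]\label{thm:high}
Suppose that $\xi_+<\infty$, and put $\zeta=\xi_+^2t$.
\begin{enumerate}
\item[(a)] For $t>0$ and $n\ge\zeta$, we have $|c_n(t)|^2\le Cn^{2q}\Poi_\zeta(n)$.
\item[(b)] For $\nu>1$, $\eps>0$, and all large $t$, there is $n$ with $|n-\nu\zeta|\le\eps\zeta$ and $|c_n(t)|^2\ge e^{-\eps\zeta}\Poi_\zeta(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
After rescaling the argument of $\phi$, we may assume that $\xi_+=1$ and $\zeta=t$. By \eqref{eq:fourier},
\[
|c_n(t)|^2=|\mu_n|^2\Poi_t(n),\qquad \mu_n=\langle T,\xi^ne^{t(1-\xi^2)/2}\rangle .
\]
(a) Let $n\ge t$. Each derivative of order at most $q$ of this test function is a combination of the functions $\xi^ke^{t(1-\xi^2)/2}$ with $k\ge(n-q)_+$, whose coefficients have total size at most $Cn^q$. On $[-1,1]$ we have $|\xi|\le e^{-(1-\xi^2)/2}$, so these functions are bounded there by $e^{q/2}$. Now \eqref{eq:local} gives $|\mu_n|\le Cn^q$.

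(b) We may assume that $\eps<\min(1,\nu-1)$. Put $\delta=\eps/(32\nu)$. Apply Lemma \ref{lem:moment}, with $\delta$ in place of $\eps$, to $y(\xi)=\xi^2e^{(1-\xi^2)/\nu}$, $M=\lfloor\nu t/2\rfloor$, and a function $w$ equal to one near $[-1,1]$. For large $t$, we obtain $a,j$ with
\[
|\langle T,\xi^ay^j\rangle|\ge e^{-\eps t/64},\qquad \nu t-\eps t/2\le2j\le\nu t,\qquad h:=\frac t2-\frac j\nu\in[0,\delta t].
\]
We have $\xi^ay^j=\xi^{2j+a}e^{t(1-\xi^2)/2}e^{h(\xi^2-1)}$. Since $T$ has compact support, we may expand the last factor to get
\[
\langle T,\xi^ay^j\rangle=\sum_{k\ge0}\Poi_h(k)\,\mu_{2j+a+2k}.
\]
Part (a) gives $|\mu_{2j+a+2k}|\le Ct^qe^{k/2}$. Hence the terms with $k>\eps t/4$ contribute at most
\[
Ct^qe^{-\eps t/8}\sum_{k\ge0}\Poi_h(k)e^k\le Ct^qe^{-\eps t/8+2h}\le Ct^qe^{-\eps t/16}.
\]
The Poisson weights sum to one, so $|\mu_{2j+a+2k}|\ge\frac12e^{-\eps t/64}$ for some $k\le\eps t/4$. Take $n=2j+a+2k$.
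\end{proof}

\begin{corollary}[Every Frequency Contributes]\label{cor:every}
Let $\xi_0\ne0$ be a frequency of an activation $\phi$. For all large $t$, there is $n\in[\xi_0^2t/2,\,2\xi_0^2t]$ with $|c_n(t)|^2\ge c/t^2$.
\end{corollary}

\begin{proof}
Choose a Schwartz function $\psi$ with $\int\phi\overline\psi\ne0$ whose frequencies satisfy $0.9\,\xi_0^2\le\xi^2\le1.1\,\xi_0^2$. Denote its Hermite coefficients by $c_n^\psi(t)$. By dominated convergence,
\[
\sqrt{2\pi t}\sum_nc_n(t)\overline{c^\psi_n(t)}=\int\phi(z)\overline{\psi(z)}e^{-z^2/(2t)}dz\longrightarrow\int\phi\overline\psi .
\]
Theorem \ref{thm:low}(a), applied to $\psi$ with $\rho=1/2$, bounds $\sum_{n<\xi_0^2t/2}|c_n^\psi|^2$ by $Ct^C2^{\xi_0^2t/2}e^{-0.45\xi_0^2t}$, which is exponentially small. Theorem \ref{thm:high}(a) shows that $\sum_{n>2\xi_0^2t}|c_n^\psi|^2$ is exponentially small too. By \eqref{eq:V} and Cauchy--Schwarz, these two ranges do not affect the limit. Since $\sum_n|c_n^\psi|^2\le\|\psi\|_\infty^2$, the sum of $|c_n(t)|^2$ over the remaining $O(t)$ indices is at least $c/t$.
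\end{proof}

\subsection{Lower Bounds with Arbitrary Weights}

\begin{theorem}[A Large Eigenvalue]\label{thm:large}
Let $d\to\infty$ and $\tau/d\to s\in(0,\infty)$. Uniformly over all $N$ and all weights with $1\le t_k\le\tau$,
\[
\lmax(\K)\ge N\exp\big(-dR(\xi_-^2s)-o(d)\big).
\]
\end{theorem}

\begin{proof}
Let $\bz$ be standard normal in $\R^d$ and let $\boldsymbol u_k=\bomega_k/\|\bomega_k\|_2$. Then $\K$ is the Gram matrix of the functions $f_k(\bz)=\phi(\sqrt{t_k}\langle\bz,\boldsymbol u_k\rangle)$. Thus every real square-integrable $L$ satisfies
\begin{equation}\label{eq:bessel}
\sum_{k=1}^N|\E[f_kL]|^2\le\lmax(\K)\,\E L^2 .
\end{equation}
For $\theta\in(0,1]$, let $L_0$ be the density of $\mathcal N(\boldsymbol 0,\theta\bI_d)$ with respect to $\mathcal N(\boldsymbol 0,\bI_d)$, and let $L_j=z_jL_0/\sqrt\theta$ for $j\in[d]$. Gaussian integration gives
\[
\E L_j^2\le\E L_0^2=(\theta(2-\theta))^{-d/2},\qquad \E[f_kL_0]=c_0(\theta t_k),\qquad \E[f_kL_j]=(\boldsymbol u_k)_j\,c_1(\theta t_k).
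\]
Summing \eqref{eq:bessel} over these $d+1$ functions removes the directions $\boldsymbol u_k$:
\[
(d+1)\lmax(\K)\ge(\theta(2-\theta))^{d/2}\sum_{k=1}^N\big(|c_0(\theta t_k)|^2+|c_1(\theta t_k)|^2\big).
\]
Fix $\rho\in[0,1)$ and $\eps\in(0,1)$, and integrate over $\theta\in[(1-\eps)(1-\rho),1-\rho]$. On this interval $\theta(2-\theta)\ge(1-\eps)(1-\rho^2)$. Theorem \ref{thm:low}(b), with $t_0=1-\rho$, yields
\[
(d+1)\lmax(\K)\ge\frac{cN}\tau\big((1-\eps)(1-\rho^2)\big)^{d/2}e^{-(\xi_-^2+\eps)(1-\rho)\tau}.
\]
Take $\rho$ to be the minimizer in $R(\xi_-^2s)$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

For the smallest eigenvalue we refine \eqref{eq:mehler} using standard facts on spherical harmonics \cite{DX}. Let $d\ge3$. The harmonics of degree $\ell$ on $\mathbb S^{d-1}$ have dimension $D_\ell=\frac{2\ell+d-2}{\ell+d-2}\binom{\ell+d-2}\ell$, which equals $e^{dg(\ell/d)+o(d)}$ for $\ell=O(d)$. Let $\bY_\ell:\mathbb S^{d-1}\to\R^{D_\ell}$ list an orthonormal basis for the uniform probability measure. Let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$. Then
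\[
\langle\bY_\ell(\boldsymbol u),\bY_\ell(\boldsymbol u')\rangle=D_\ell P_\ell(\langle\boldsymbol u,\boldsymbol u'\rangle),
\]
so the matrix $\bP_\ell=[P_\ell(\rho_{kl})]_{k,l}$ is positive semidefinite with rank at most $D_\ell$. Moreover,
\begin{equation}\label{eq:pi}
\rho^n=\sum_\ell\pi_{n,\ell}P_\ell(\rho),\qquad
\pi_{n,\ell}=\frac{D_\ell\,n!\,\Gamma(d/2)}{2^nj!\,\Gamma(\ell+j+d/2)}\quad\text{for }n=\ell+2j,\ j=0,1,\dots,
\end{equation}
with $\pi_{n,\ell}=0$ otherwise, and $\sum_\ell\pi_{n,\ell}=1$. Therefore
\begin{equation}\label{eq:split}
\K=\sum_{n,\ell}\K^{(n,\ell)},\qquad \K^{(n,\ell)}_{k,l}=\pi_{n,\ell}\,\overline{c_n(t_k)}\,c_n(t_l)P_\ell(\rho_{kl}),
\end{equation}
where each $\K^{(n,\ell)}$ is positive semidefinite with rank at most $D_\ell$.

\begin{lemma}[Harmonic Content of a Pure Wave]\label{lem:stirling}
Let $\zeta/d\to s\in(0,\infty)$ and fix $L>0$. Uniformly for $n=\ell+2j\le Ld$, we have $\Poi_\zeta(n)\pi_{n,\ell}=\exp(dH(\ell/d,j/d)+o(d))$, where
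\[
H(u,v)=g(u)-s-\tfrac12\log2+(u+2v)\log\tfrac{es}2-v\log v-(u+v+\tfrac12)\log(u+v+\tfrac12).
\]
The maximum of $H(u,\cdot)$ is $-Q(u,s)$, attained at the point $v>0$ with $u+2v=r-\frac12$, where $r$ is as in the definition of $Q$. The function $Q(\cdot,s)$ vanishes at $b(s)$ and is strictly increasing on $[b(s),\infty)$. For $u>b(s)$ we have $r-\frac12>s$.
\end{lemma}

\begin{proof}
The first claim is Stirling's formula applied to \eqref{eq:pi}. The function $H$ is concave in $v$, and $\partial_vH=0$ when $v(u+v+\frac12)=s^2/4$. This gives $2v=r-u-\frac12$, and substitution gives the value $-Q$. Next,
\[
\partial_uQ=\log\frac{u(u+\frac12+r)}{s(1+u)}
\]
is strictly increasing in $u$, as is $r$. At $u=b(s)$ we have $r=s+\frac12$ and $u+\frac12+r=(1+u)^2$, so $Q=\partial_uQ=0$ there.
\end{proof}

\begin{theorem}[A Small Eigenvalue]\label{thm:small}
Assume \eqref{eq:regime} and $s_+<u_*(1+u_*)$. Uniformly over all weights with $1\le t_k\le\tau$, we have $\lmin(\K)\le N^{-E_{\min}+o(1)}$.
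\end{theorem}

\begin{proof}
Fix $u\in(b(s_+),u_*)$ and a large constant $L$, and put $\zeta=\xi_+^2\tau$. The terms of \eqref{eq:split} with $n\le Ld$ and $\ell\le ud$ have total rank at most $e^{dg(u)+o(d)}\le N/2$. They therefore vanish on a subspace of dimension at least $N/2$. Bounding the trace of $\K$ on this subspace by the trace of the other terms gives
\begin{equation}\label{eq:rest}
\lmin(\K)\le2\max_k\Big(\sum_{n>Ld}|c_n(t_k)|^2+\sum_{n\le Ld,\ \ell>ud}|c_n(t_k)|^2\pi_{n,\ell}\Big).
\end{equation}
The function $\Poi_\zeta(n)$ increases in $\zeta$ on $(0,n]$. Hence Theorem \ref{thm:high}(a) gives $|c_n(t_k)|^2\le Cn^{2q}\Poi_\zeta(n)$ for all $n\ge\zeta$. If $L$ is large enough, the first sum in \eqref{eq:rest} is then at most $e^{-dQ(u,s_+)}$. By Lemma \ref{lem:stirling}, each term of the second sum with $n\ge\zeta$ is at most $e^{-dQ(u,s_+)+o(d)}$.

It remains to treat nonzero terms with $n<\zeta$ and $\ell>ud$. By \eqref{eq:pi},
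\[
\frac{\pi_{n+2,\ell}}{\pi_{n,\ell}}=\frac{(n+1)(n+2)}{(n-\ell+2)(n+\ell+d)},
\]
which is at least one when $(\ell-2)(\ell+d)+2\ge n(d-1)$. For large $d$ this holds throughout the range in question, because $u(1+u)>s_+$. So $\pi_{n,\ell}\le\pi_{n',\ell}$, where $n'\in[\zeta,\zeta+2)$ has the parity of $n$. Also $|c_n(t_k)|^2\le Cd^p$ and $\Poi_\zeta(n')\ge cd^{-1/2}$. The term is thus at most $d^C\Poi_\zeta(n')\pi_{n',\ell}$, and it obeys the same bound as before.

The second sum has $O(d^2)$ terms, so $\lmin(\K)\le e^{-dQ(u,s_+)+o(d)}$. Let $u\uparrow u_*$.
\end{proof}

\subsection{Matching Bounds with Random Weights}

Let $\widetilde\K_{k,l}=\K_{k,l}/\sqrt{V(t_k)V(t_l)}$ and $F_t(\rho)=V(t)^{-1}\sum_n|c_n(t)|^2|\rho|^n$. By \eqref{eq:mehler} and Cauchy--Schwarz, $|\widetilde\K_{k,l}|^2\le F_{t_k}(\rho_{kl})F_{t_l}(\rho_{kl})$. For any vector $\boldsymbol v$, this gives
\[
2|\widetilde\K_{k,l}v_kv_l|\le F_{t_l}(\rho_{kl})|v_k|^2+F_{t_k}(\rho_{kl})|v_l|^2.
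\]
Sum over $k\ne l$ and use Theorem \ref{thm:low}(a) and \eqref{eq:V}. Whenever all $t_k\ge1$, we obtain
\begin{equation}\label{eq:schur}
\|\widetilde\K-\bI_N\|_2\le C\max_k\sum_{l\ne k}t_l^C\,y_{kl},\qquad y_{kl}=e^{-\xi_-^2(1-|\rho_{kl}|)t_l}.
\end{equation}

Now let the weights be Gaussian or spherical, and assume \eqref{eq:regime}. Conditionally on $\bomega_k$, the variables $\rho_{kl}$ and $t_l$ with $l\ne k$ are all independent, and $\rho_{kl}$ has density at most $C\sqrt d(1-\rho^2)^{(d-3)/2}$. This bound and the tails of the $\chi_d^2$ distribution give a constant $c_0>0$ such that, for large $N$, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:good}
|\rho_{kl}|\le1-c_0\quad\text{and}\quad c_0\log N\le t_k\le c_0^{-1}\log N\qquad\text{for all }k\ne l .
\end{equation}

\begin{theorem}[Largest Eigenvalue with Random Weights]\label{thm:upper}
Let $J=R(s_-)$ for spherical weights and $J=\log(1+b(s_-))$ for Gaussian weights. Then
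\[
\|\widetilde\K-\bI_N\|_2\le N^{1-\alpha J+o(1)}+N^{-c_0^2\xi_-^2+o(1)}.
\]
\end{theorem}

\begin{proof}
We first show that $\E[y_{kl}\mid\bomega_k]\le e^{-dJ+o(d)}$. For spherical weights $t_l=\tau$, and this follows from the density bound and the definition of $R$. For Gaussian weights, put $s=\xi_-^2\tau/d$ and $b=b(s)$. Integrating out $t_l$ gives $(1+2s(1-|\rho_{kl}|))^{-d/2}$. The claim then follows from the density bound and the identity
\[
1+2s(1-\rho)-(1+b)^2(1-\rho^2)=\big((1+b)\rho-b\big)^2\ge0 .
\]
On the event \eqref{eq:good}, we have $y_{kl}\le h:=N^{-c_0^2\xi_-^2}$. Apply Lemma \ref{lem:scalar} to the variables $\min(y_{kl},h)$, conditionally on $\bomega_k$, and take a union bound over $k$. With probability tending to one,
\[
\max_k\sum_{l\ne k}y_{kl}\le2Ne^{-dJ+o(d)}+3h\log N.
\]
Inserting this in \eqref{eq:schur} finishes the proof.
\end{proof}

\begin{theorem}[Smallest Eigenvalue with Spherical Weights]\label{thm:lower}
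For spherical weights, $\lmin(\K)\ge N^{-E_{\min}-o(1)}$.
\end{theorem}

\begin{proof}
First suppose that $\xi_+=\infty$. Choose a frequency $\xi_0$ so large that $N(1-c_0)^{\xi_0^2\tau/2}\le\frac12$ for large $N$, and take $n$ from Corollary \ref{cor:every} with $t=\tau$. On the event \eqref{eq:good}, Gershgorin's theorem gives
\[
\K\succeq|c_n(\tau)|^2[\rho_{kl}^n]_{k,l}\succeq c\tau^{-2}\bI_N .
\]

Now suppose that $\xi_+<\infty$. Fix $u>\max(u_*,b(s_+))$ and a small $\eps>0$. With $r$ as in Lemma \ref{lem:stirling} for $s=s_+$, set $\nu=(r-\frac12)/s_+>1$. Take $n$ from Theorem \ref{thm:high}(b) with $t=\tau$, and let $\ell\in\{\lceil ud\rceil,\lceil ud\rceil+1\}$ have the parity of $n$. Then $(n-\ell)/(2d)$ is within $O(\eps)+o(1)$ of the maximizer of $H(u,\cdot)$. By \eqref{eq:split} and Lemma \ref{lem:stirling},
\begin{equation}\label{eq:oneterm}
\K\succeq|c_n(\tau)|^2\pi_{n,\ell}\,\bP_\ell\succeq e^{-dQ(u,s_+)-C\eps d-o(d)}\,\bP_\ell ,
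\end{equation}
where $C$ does not depend on $\eps$.

We claim that $\E\|\bP_\ell-\bI_N\|_2\to0$. Laplace's integral formula states that $P_\ell(\rho)=\E(\rho+i\sqrt{1-\rho^2}\,W)^\ell$, where $W$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. For $|\rho|\le1-c_0$ it gives
\[
|P_\ell(\rho)|\le\mathbb P(|W|>\tfrac12)+\big(1-\tfrac34(1-\rho^2)\big)^{\ell/2}\le N^{-c}.
\]
In addition, $\E[P_\ell(\rho_{kl})^2\mid\bomega_k]=1/D_\ell\le N^{-1-c}$, because $u>u_*$. Truncate as in the previous proof and use \eqref{eq:good} and Lemma \ref{lem:scalar}. This shows that $\max_k\sum_{l\ne k}P_\ell(\rho_{kl})^2\le N^{-c/2}$ with probability at least $1-2N^{-2}$. The maximum never exceeds $N$, so its expectation is at most $N^{-c/2}+2/N$. Lemma \ref{lem:columns}, applied to the vectors $\bY_\ell(\bomega_k/\|\bomega_k\|_2)$, proves the claim.

Hence $\bP_\ell\succeq\frac12\bI_N$ with probability tending to one. In \eqref{eq:oneterm}, let $\eps\downarrow0$ and then $u\downarrow\max(u_*,b(s_+))$.
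\end{proof}

\subsection{Proof of Main Results}

It remains to transfer the estimates from $\K$ to $\G$.

\begin{lemma}[Finite Samples]\label{lem:sample}
Let $m\ge N\to\infty$. The following statements hold in probability, uniformly over deterministic weights with $1\le t_k\le C\log N$.
\begin{enumerate}
\item[(a)] $\max_k|\bS_{k,k}/\K_{k,k}-1|\to0$. In particular, $\lambda_j(\G)=N^{o(1)}\lambda_j(\bS)$ for all $j$.
\item[(b)] If $\lambda\ge0$ and $m(\lambda+\lmin(\K))/(N\log^{2p+1}m)\to\infty$, then
\[
(1-o(1))(\K+\lambda\bI_N)\preceq\bS+\lambda\bI_N\preceq(1+o(1))(\K+\lambda\bI_N).
\]
The hypothesis always holds for $\lambda=(\log N)^{2p+2}$.
\item[(c)] $\lmax(\G)=N^{o(1)}\lmax(\K)$ and $\lmin(\G)\le N^{o(1)}\lmin(\K)$.
\item[(d)] If $\|\widetilde\K-\bI_N\|_2\to0$ and $m\ge N(\log N)^{2p+2}$, then $\|\G-\bI_N\|_2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $\bS_{k,k}/\K_{k,k}$ is an average of $m$ i.i.d.\ variables with mean one. By \eqref{eq:V} and the growth bound, its fourth central moment is at most $(\log N)^C/m^2$. A union bound gives (a), since $\K_{k,k}=N^{o(1)}$.

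For (b), let $\bX_j$ be the $j$-th column of $(\K+\lambda\bI_N)^{-1/2}\A^*$. Gaussian tail bounds give $\E\max_{j,k}|\A_{j,k}|^2\le C(\log m)^{2p}$. Therefore
\[
\E\max_j\|\bX_j\|_2^2\le\frac{CN(\log m)^{2p}}{\lambda+\lmin(\K)},
\]
and Lemma \ref{lem:rows} proves (b).

The first claim of (c) follows from (a) and from (b) with $\lambda=(\log N)^{2p+2}$, because $\lmax(\bS)$ and $\lmax(\K)$ are both at least $N^{-o(1)}$. The second follows from Markov's inequality for $\boldsymbol v^*\bS\boldsymbol v$, where $\boldsymbol v$ is a bottom eigenvector of $\K$. In (d), estimate \eqref{eq:V} gives $\lmin(\K)\ge c(\log N)^{-1/2}$. Thus (b) applies with $\lambda=0$, and (a) handles the normalization.
\end{proof}

For random weights, we apply this lemma conditionally on the weights, on the event \eqref{eq:good}.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(a) Admissibility and Markov's inequality show that at least $N/(d+1)$ weights satisfy $1\le t_k\le(1+1/d)\tau$. This subfamily obeys \eqref{eq:regime} with the same $\alpha$ and $\beta$. Theorems \ref{thm:large} and \ref{thm:small} and Lemma \ref{lem:sample}(c) give \eqref{eq:opt} for the corresponding principal submatrix of $\G$. When an exponent is zero, its bound follows from the unit diagonal instead. Eigenvalue interlacing extends both bounds to $\G$.

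(b) Spherical weights are admissible, so only the reverse inequalities are needed. For $\lmax$, use Theorem \ref{thm:upper}, estimate \eqref{eq:V}, and Lemma \ref{lem:sample}(c). For $\lmin$, use Theorem \ref{thm:lower} and Lemma \ref{lem:sample}(a,b) with $\lambda=0$. Finally, $\alpha R(s_-)>1$ forces $\xi_->0$. Both terms in Theorem \ref{thm:upper} then tend to zero, and Lemma \ref{lem:sample}(d) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Write $b=b(s_-)$. Condition \eqref{eq:gaussthr} is equivalent to $\alpha\log(1+b)>1$. The concentration statement and the upper bound on $\lmax(\G)$ follow from Theorem \ref{thm:upper} and Lemma \ref{lem:sample}, as above.

For the lower bound we may assume that $E_0>0$. Put $\theta=1/(1+2b)$. Cram\'er's theorem for the $\chi^2_d$ distribution gives $\mathbb P(t_k\le\theta\tau)=e^{-dI+o(d)}$, where
\[
I=\tfrac12(\theta-1-\log\theta)=\tfrac12\log(1+2b)-\frac b{1+2b}.
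\]
Choosing $\rho=b/(1+b)$ in the definition of $R$ gives
\[
0\le R(\theta s_-)\le\frac b{1+2b}+\log(1+b)-\tfrac12\log(1+2b)=\log(1+b)-I .
\]
In particular $1-\alpha I\ge E_0>0$, so the number of weights with $1\le t_k\le\theta\tau$ is $N^{1-\alpha I+o(1)}$. Theorem \ref{thm:large}, applied to these weights, yields
\[
\lmax(\K)\ge N^{1-\alpha I-\alpha R(\theta s_-)-o(1)}\ge N^{E_0-o(1)}.
\]
Lemma \ref{lem:sample}(c) transfers this bound to $\G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
(a) If $\xi_-=0$, then $E_{\max}=1$. The first claim follows from Theorem \ref{thm:opt}(a) and $\operatorname{tr}\G\le N$.

For the second claim, fix $\eps\in(0,1)$ and choose a small frequency $\xi_0\ne0$. Take $n$ from Corollary \ref{cor:every} with $t=\tau$. If $\xi_0$ is small enough, then for large $N$ we have $N^c\le D_n\le N^{1/2}$ and
\[
\frac{\pi_{n,n}}{D_n}=\frac{n!}{d(d+2)\cdots(d+2n-2)}\ge\Big(\frac n{e(d+2n)}\Big)^n\ge N^{-\eps}.
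\]
Apply Lemma \ref{lem:rows} to the $N$ isotropic vectors $\bY_n(\bomega_k/\|\bomega_k\|_2)$, which have squared length $D_n$. With probability tending to one, $\bP_n$ has $D_n$ eigenvalues of size at least $N/(2D_n)$. Since $\K\succeq|c_n(\tau)|^2\pi_{n,n}\bP_n$, we get $\lambda_{D_n}(\K)\ge N^{1-\eps-o(1)}$. Lemma \ref{lem:sample}(a,b), with $\lambda=(\log N)^{2p+2}$, gives the same bound for $\G$. Any $j=N^{o(1)}$ is eventually less than $D_n$, and $\eps$ is arbitrary.

(b) This follows from Theorems \ref{thm:gauss} and \ref{thm:opt}(b), because $R(s)\to\infty$ as $s\to\infty$.

(c) By the restricted isometry property of order two \cite[Theorem 9.2]{FR}, the condition on $d$ ensures that, with probability at least $1-\delta$, the Gram matrix of every pair of vectors $\bomega_k/(\sigma\sqrt d)$ is within $1/3$ of $\bI_2$. On this event, $2\tau/3\le t_k\le4\tau/3$ and $|\rho_{kl}|\le1/2$. Then \eqref{eq:schur} and the condition on $\tau$ give
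\[
\|\widetilde\K-\bI_N\|_2\le CN\tau^Ce^{-\xi_-^2\tau/3}\le\eta/8 .
\]
Let $\widetilde\bS_{k,l}=\bS_{k,l}/\sqrt{V(t_k)V(t_l)}$. By the hypotheses on $\phi$, the matrix $\widetilde\bS$ is an average of $m$ independent positive semidefinite matrices with norm at most $CN$ and mean $\widetilde\K$. The matrix Bernstein inequality \cite[Lemma A.1]{CSW} gives
\[
\mathbb P\big(\|\widetilde\bS-\widetilde\K\|_2>\eta/8\big)\le2Ne^{-c\eta^2m/N}\le\delta .
\]
Outside these two failure events, the eigenvalues and the diagonal entries of $\widetilde\bS$ lie in $[1-\eta/4,1+\eta/4]$. Normalizing the diagonal shows that the eigenvalues of $\G$ lie in $[1-\eta,1+\eta]$.
\end{proof}

\section{Summary}

When the dimension and the variance product are of order $\log N$, a random feature matrix with Gaussian data can be nearly orthonormal exactly when its activation has no frequencies near zero. The best achievable exponents of its extreme singular values depend on the activation only through $\xi_-$ and $\xi_+$, and spherical weights attain them.

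The exponents are asymptotic statements for a fixed activation, and the $o(1)$ terms are not uniform in $\phi$. We have not treated features with biases, concentration exactly at the thresholds, or the exponent of $\lmin(\G)$ for Gaussian weights below the threshold \eqref{eq:gaussthr}. We also do not claim that the sample sizes in the attainability statements are optimal.

\begin{thebibliography}{99}\small
\bibitem{CS} Z. Chen and H. Schaeffer. Conditioning of random feature matrices: double descent and generalization error. arXiv:2110.11477, 2021.
\bibitem{CSW} Z. Chen, H. Schaeffer, and R. Ward. Concentration of random feature matrices in high-dimensions. arXiv:2204.06935, 2022.
\bibitem{ChS} X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. arXiv:1202.3155, 2012.
\bibitem{DX} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
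\bibitem{DFS} A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem{FM} Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. arXiv:1507.05343, 2015.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Ga} R. G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{Ho} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{LMX} X. Liu, T. Mao, and J. Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv:2511.02625, 2025.
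\bibitem{Lo} G. G. Lorentz. \emph{Bernstein Polynomials}. University of Toronto Press, 1953.
\bibitem{MMM} S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random features and kernel methods: hypercontractivity and kernel matrix concentration. arXiv:2101.10588, 2021.
\bibitem{MY} P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
\bibitem{PSG} A. Panigrahi, A. Shetty, and N. Goyal. Effect of activation functions on the training of overparametrized neural nets. \emph{ICLR}, 2020. arXiv:1908.05660.
\bibitem{PW} J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. \emph{NeurIPS}, 2017.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{Sh} O. Shamir. Distribution-specific hardness of learning neural networks. \emph{J. Mach. Learn. Res.} 19, 2018.
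\bibitem{SVWX} L. Song, S. Vempala, J. Wilmes, and B. Xie. On the complexity of learning neural networks. \emph{NeurIPS}, 2017.
\bibitem{Ve} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem{Wh} H. Whitney. Differentiable even functions. \emph{Duke Math. J.} 10, 1943.
\bibitem{Wi} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\bibitem{ZZZZ} S. Zhang, H. Zhao, Y. Zhong, and H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301, 2023.
\end{thebibliography}

\appendix
\section{Useful Lemmata}

\begin{lemma}[Localization]\label{lem:local}
Let $T$ be a tempered distribution supported in a finite union $\Omega$ of closed intervals, which may be unbounded or single points. Then \eqref{eq:local} holds for some $q$ and $C$.
\end{lemma}

\begin{proof}
Since $T$ is tempered, the estimate holds for some $q$ with $\R$ in place of $\Omega$, and $T$ extends to $C^q$ functions with rapidly decreasing derivatives. Define $\tilde f=f$ on $\Omega$. On each component of $\R\setminus\Omega$, let $\tilde f$ be the sum of the degree-$q$ Taylor polynomials of $f$ at the finite endpoints. Each polynomial is multiplied by a fixed cutoff that equals one near its endpoint and vanishes near the other endpoints. Then $\tilde f\in C^q$, and its weighted norm on $\R$ is bounded by a constant times the right-hand side of \eqref{eq:local}.

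The function $f-\tilde f$ and its first $q$ derivatives vanish on $\supp T$. A compactly supported distribution of order at most $q$ annihilates such functions \cite[Theorem 2.3.3]{Ho}. Multiplying $T$ by expanding cutoffs and passing to the limit gives $\langle T,f\rangle=\langle T,\tilde f\rangle$.
\end{proof}

\begin{lemma}[Scalar Chernoff Bound]\label{lem:scalar}
If $y_1,\dots,y_n\in[0,h]$ are independent, then
\[
\mathbb P\Big(\sum_ly_l\ge2\sum_l\E y_l+3h\log N\Big)\le N^{-3}.
\]
\end{lemma}

\begin{proof}
Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{y_l/h}\le e^{2\E y_l/h}$. Apply Markov's inequality to the product.
\end{proof}

\begin{lemma}[Independent Rows; Theorem 5.48 in \cite{Ve}]\label{lem:rows}
Let $\bX_1,\dots,\bX_n\in\mathbb C^D$ be i.i.d.\ with $\|\E\bX_1\bX_1^*\|_2\le1$, and let $\Delta=n^{-1}\log(2D)\,\E\max_j\|\bX_j\|_2^2$. For a universal constant $C$,
\[
\E\Big\|\frac1n\sum_{j=1}^n\bX_j\bX_j^*-\E\bX_1\bX_1^*\Big\|_2\le C(\sqrt\Delta+\Delta).
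\]
\end{lemma}

The reference treats real vectors. The complex case follows by applying it to $(\operatorname{Re}\bX_j,\operatorname{Im}\bX_j)\in\R^{2D}$.

\begin{lemma}[Independent Columns; Theorem 5.62 in \cite{Ve}]\label{lem:columns}
Let $2\le N\le D$, and let $\bY_1,\dots,\bY_N\in\R^D$ be independent with $\E\bY_k\bY_k^T=\bI_D$ and $\|\bY_k\|_2^2=D$. Set $\bP_{k,l}=\langle\bY_k,\bY_l\rangle/D$. For a universal constant $C$,
\[
\E\|\bP-\bI_N\|_2\le C\Big(\log N\cdot\E\max_k\sum_{l\ne k}\bP_{k,l}^2\Big)^{1/2}.
\]
\end{lemma}

\end{document}
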